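# A Short Convergence Proof for Decentralized Accelerated Proximal Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The method `DAPG` of Ye, Zhou, Luo and Zhang solves strongly convex composite problems over a network with optimal computation and near optimal communication, even when the local losses are non-convex. Its original analysis takes thirteen lemmas. We give a self-contained proof from two one-step inequalities, whose sum shows that a single Lyapunov function contracts at every iteration. The algorithm, the step size and the rate are unchanged. The constants are smaller, and no lower bound on the condition number is needed.

## 1 Introduction

We study a connected network of $m$ agents that jointly solve

$$\min_{x\in\mathbb R^d} h(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x). \tag{1}$$

Agent $i$ holds the $M$-smooth, possibly non-convex loss $f_i$. The average $f$ is $L$-smooth and $\mu$-strongly convex, and the common regularizer $r$ is convex. Sparse regression and constrained estimation are typical examples.

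For $r=0$ and strongly convex local losses, Scaman et al. [11] gave lower bounds and a matching dual method. Optimal methods using only local gradients followed in [5, 6, 13]. For Problem (1), Ye et al. [16] introduced `DAPG`. They proved that it needs $\mathcal O(\sqrt{L/\mu}\log\frac1\epsilon)$ iterations, each with a number of communication rounds independent of $\epsilon$. Their proof compares local generalized gradients with a centralized one, propagates three consensus errors through a $3\times3$ matrix recursion, and closes the resulting convolution bound by induction over all past iterates. The journal paper [15] treats a variant, `ProxMudag`, again through generalized gradients and with half the step size. These are the two closest analyses that we know.

Other approaches concern different algorithms. Chen & Ozdaglar [3] view the network average as an inexact proximal gradient method in the sense of Schmidt et al. [12], assuming bounded gradients and subgradients. Rogozin et al. [10] avoid such bounds, but their number of rounds per iteration grows with $\log\frac1\epsilon$. Cao et al. [1] accelerate decentralized solvers by an outer Catalyst loop.

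This paper reproves the main theorem of [16]. Its contributions are the following.

1. We reduce the theorem to two short lemmas about a single iteration. The proof needs no generalized gradient, no comparison with a centralized proximal step, no matrix recursion and no sum over past iterates. We also prove the required bound on the mixing routine, so only textbook convexity facts are assumed.

2. We obtain a slightly stronger statement. It suffices that mixing reduces disagreement by the factor $\mu/(130M)$, and the hypothesis $\sqrt{\mu/L}\le\frac12$ is dropped. The same proof covers `ProxMudag`.

## 2 Problem Set-up

This section fixes the assumptions, the notation and the one property of the network that we use.

### 2.1 Function Properties

**Global smoothness and strong convexity.** For all $x,y\in\mathbb R^d$,

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{2}$$

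**Local smoothness.** For all $i$ and all $x,y\in\mathbb R^d$,

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le M\|x-y\|. \tag{3}$$

As in [16], we take $0<\mu\le L\le M$ and put $\kappa_g=L/\mu$ and $\alpha=\sqrt{\mu/L}$.

**Regularizer.** The function $r$ is proper, lower semicontinuous and convex. We write
$$\mathbf{prox}(w)=\operatorname*{argmin}_u\Big(r(u)+\frac L2\|u-w\|^2\Big).$$

We use three standard facts. The map $\mathbf{prox}$ is non-expansive. The minimizer $x^*$ of $h$ satisfies $x^*=\mathbf{prox}(x^*-\nabla f(x^*)/L)$. Finally, if $u$ minimizes a $\sigma$-strongly convex function $\psi$, then

$$\psi(u)+\frac\sigma2\|u-z\|^2\le\psi(z)\quad\text{for all }z. \tag{4}$$

### 2.2 Aggregated Variables

A bold letter $\mathbf a\in\mathbb R^{m\times d}$ has one row $\mathbf a^{(i)}$ per agent. We identify $c\in\mathbb R^d$ with the matrix whose rows all equal $c$. The average, the disagreement and the *normalized* norm of $\mathbf a$ are

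$$\bar a=\frac1m\sum_{i=1}^m\mathbf a^{(i)},\qquad \tilde{\mathbf a}=\mathbf a-\bar a,\qquad \|\mathbf a\|^2=\frac1m\sum_{i=1}^m\|\mathbf a^{(i)}\|^2.$$

For every $c\in\mathbb R^d$ we then have

$$\|\mathbf a-c\|^2=\|\bar a-c\|^2+\|\tilde{\mathbf a}\|^2. \tag{5}$$

The map $\mathbf{prox}$ acts row by row, and $\nabla F(\mathbf a)$ has rows $\nabla f_i(\mathbf a^{(i)})$. In this norm $\mathbf{prox}$ is non-expansive and $\nabla F$ is $M$-Lipschitz.

### 2.3 Gossip Matrix

One communication round is one multiplication by the gossip matrix $W$. This matrix is symmetric, with $0\preceq W\preceq I$ and $\operatorname{null}(I-W)=\operatorname{span}(\mathbf 1)$. Let $\lambda_2<1$ be its second largest eigenvalue. The agents average by `FastMix` (Algorithm 2), due to Liu & Morse [7]. Appendix A proves the following bound, which is of a classical type (compare [4] and [15, Proposition 1]).

**Proposition 1.** *If $\mathbf b=\mathrm{FastMix}(\mathbf a,K)$ with $K\ge1$, then*
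$$\bar b=\bar a\quad\text{and}\quad\|\tilde{\mathbf b}\|\le\rho\|\tilde{\mathbf a}\|,\qquad\text{where }\rho\triangleq3\exp\Big(-\tfrac23K\sqrt{1-\lambda_2}\Big).$$

When $\rho\le1$, Proposition 1 and Eqn. (5) give, for every $c\in\mathbb R^d$,

$$\|\mathbf b-c\|\le\|\mathbf a-c\|\qquad\text{and}\qquad\|\tilde{\mathbf b}\|\le\rho\|\mathbf a-c\|. \tag{6}$$

## 3 Decentralized Accelerated Proximal Gradient Descent

We recall the method of [16] and then analyze it.

> **Algorithm 1** `DAPG`
>
> **Input:** a common starting point $\mathbf x_0=\mathbf y_0=\bar x_0$, $\ \mathbf s_0=\nabla F(\mathbf y_0)$, and $K$.
>
> **For** $t=0,\dots,T-1$:
> $$\begin{aligned}\mathbf x_{t+1}&=\mathrm{FastMix}\big(\mathbf{prox}(\mathbf y_t-\mathbf s_t/L),\,K\big),\\ \mathbf y_{t+1}&=\mathrm{FastMix}\big(\mathbf x_{t+1}+\tfrac{1-\alpha}{1+\alpha}(\mathbf x_{t+1}-\mathbf x_t),\,K\big),\\ \mathbf s_{t+1}&=\mathrm{FastMix}\big(\mathbf s_t+\nabla F(\mathbf y_{t+1})-\nabla F(\mathbf y_t),\,K\big).\end{aligned}$$
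> **Output:** $\bar x_T$.

> **Algorithm 2** `FastMix`$(\mathbf a,K)$
>
> Set $\mathbf a^{-1}=\mathbf a^0=\mathbf a$ and $\eta_w=\frac{1-\sqrt{1-\lambda_2^2}}{1+\sqrt{1-\lambda_2^2}}$.
>
> **For** $k=0,\dots,K-1$: $\quad\mathbf a^{k+1}=(1+\eta_w)W\mathbf a^k-\eta_w\mathbf a^{k-1}$.
>
> **Output:** $\mathbf a^K$.

### 3.1 Sketch of the Main Proof Techniques

Two choices shorten the proof.

First, we average the agents' proximal inequalities *before* bringing in $f$. Written with complete squares, their left sides are convex in the local variables, so Jensen's inequality applies. On the right, Eqn. (5) splits off a single variance term. The average iterate thus satisfies the centralized proximal inequality up to an additive error that is quadratic in the disagreement.

Second, we do not derive a recursion among the consensus errors. By Eqn. (6), the disagreement after mixing is at most $\rho$ times the distance from the input to *any* common point. We choose $x^*$ for the iterates and $\nabla f(x^*)$ for the gradient tracker. The current Lyapunov value bounds these distances by the triangle inequality.

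The other ingredients are known. The centralized potential is Nesterov's [8]. Testing the proximal inequality at one convex combination of the iterate and $x^*$ is a standard device [14, 2]. The tracking identity for $\bar s_t$ appears in [9], and the inexact view of the average appears in [3, 6]. Jensen's inequality over agents is also used in [16], at a later stage. Adding consensus errors to a Lyapunov function is common practice; see, for example, [13].

### 3.2 Complexity Analysis

Algorithm 1 commutes with translations. In the lemmas and proofs we therefore assume

$$x^*=0,\qquad h(x^*)=0.$$

We also assume $h(\bar x_0)<\infty$, since otherwise the bound to be proved is trivial. Put $\bar x_{-1}=\bar x_0$ and $\bar v_t=\bar x_{t-1}+\frac1\alpha(\bar x_t-\bar x_{t-1})$.

Mixing preserves averages. Hence $\bar y_t=\bar x_t+\frac{1-\alpha}{1+\alpha}(\bar x_t-\bar x_{t-1})$, and the update of $\mathbf s_t$ telescopes to $\bar s_t=\frac1m\sum_i\nabla f_i(\mathbf y_t^{(i)})$. Together with Eqn. (3), these identities give

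$$\bar y_t=\frac{\bar x_t+\alpha\bar v_t}{1+\alpha},\qquad\|\bar s_t-\nabla f(\bar y_t)\|\le M\|\tilde{\mathbf y}_t\|. \tag{7}$$

Our Lyapunov function is $\Phi_t\triangleq V_t+8E_t$, where

$$V_t\triangleq h(\bar x_t)+\frac\mu2\|\bar v_t\|^2+\frac L2\|\tilde{\mathbf x}_t\|^2,\qquad E_t\triangleq\frac{3M^2}{\alpha L}\|\tilde{\mathbf y}_t\|^2+\frac1L\|\tilde{\mathbf s}_t\|^2.$$

Eqn. (4) gives $h(\bar x_t)\ge\frac\mu2\|\bar x_t\|^2$, so by Eqn. (5),

$$V_t\ge\frac\mu2\big(\|\mathbf x_t\|^2+\|\bar v_t\|^2\big). \tag{8}$$

The first lemma says that $V_t$ decreases at an accelerated rate, up to the error $E_t$. The second says that the next error is a small fraction of $\Phi_t$. Both are proved in Appendix B.

**Lemma 1.** *If $\rho\le1$, then $\big(1-\frac\alpha4\big)V_{t+1}\le(1-\alpha)V_t+E_t$.*

**Lemma 2.** *If $\rho\le1$, then $E_{t+1}\le500\,\alpha\,(\rho M/\mu)^2\,\Phi_t$.*

**Theorem 1 (Main Theorem).** *Under the assumptions of Section 2, run Algorithm 1 with*

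$$K\ge\frac{3}{2\sqrt{1-\lambda_2}}\log\frac{390M}{\mu}, \tag{9}$$

*and let*

$$\Delta=h(\bar x_0)-h(x^*)+\frac\mu2\|\bar x_0-x^*\|^2+\frac8{mL}\sum_{i=1}^m\|\nabla f_i(\bar x_0)-\nabla f(\bar x_0)\|^2.$$

*Then for every $T\ge0$,*

$$\max\Big\{h(\bar x_T)-h(x^*),\ \frac\mu{2m}\sum_{i=1}^m\|\mathbf x_T^{(i)}-x^*\|^2\Big\}\le\Big(1-\frac\alpha2\Big)^T\Delta. \tag{10}$$

*In particular, $h(\bar x_T)-h(x^*)<\epsilon$ and $\sum_i\|\mathbf x_T^{(i)}-x^*\|^2<2\epsilon/\mu$ once $T>2\sqrt{\kappa_g}\log(m\Delta/\epsilon)$. With the least admissible $K$, and with the initial error $m\Delta$ suppressed inside the logarithm, the computation and communication complexities are*

$$T=\mathcal O\Big(\sqrt{\kappa_g}\log\frac1\epsilon\Big),\qquad Q=\mathcal O\Big(\sqrt{\frac{\kappa_g}{1-\lambda_2}}\,\log\frac{2M}\mu\,\log\frac1\epsilon\Big).$$

*Proof.* Eqn. (9) gives $\rho\le\mu/(130M)$, so Lemma 2 gives $8E_{t+1}\le\frac\alpha4\Phi_t$. Add this to Lemma 1. Since $1-\alpha+\frac{\alpha^2}8\ge\max\{1-\alpha,\frac18\}$ for $0<\alpha\le1$, we get

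$$\Big(1-\frac\alpha4\Big)\Phi_{t+1}\le(1-\alpha)V_t+E_t+\frac\alpha4\Phi_t\le\Big(1-\frac{3\alpha}4+\frac{\alpha^2}8\Big)\Phi_t=\Big(1-\frac\alpha4\Big)\Big(1-\frac\alpha2\Big)\Phi_t.$$

Thus $\Phi_{t+1}\le(1-\frac\alpha2)\Phi_t$. Moreover $\Phi_0=\Delta$, because $\tilde{\mathbf x}_0=\tilde{\mathbf y}_0=0$ and $\bar v_0=\bar x_0$. By the definition of $V_T$ and Eqn. (8), the left side of Eqn. (10) is at most $V_T\le\Phi_T$. This proves Eqn. (10).

The complexities follow because $(1-\frac\alpha2)^T\le e^{-\alpha T/2}$ and each iteration costs one new gradient per agent and $3K$ rounds. $\square$

**Remark 1.** Theorem 1 contains [16, Theorem 1]. That result bounds $h(\bar x_T)-h(x^*)$ as in Eqn. (10), with a constant $C$ in place of $8/(mL)$. It takes $K\ge\log(1/\rho_0)/\sqrt{1-\lambda_2}$ for a parameter $\rho_0<\alpha/(2D_2D_4^2)$. The definitions in [16, Lemmas 2 and 4] give

$$D_2\ge\frac{1064}{mL},\qquad D_4^2\ge\frac{1152\,mM^2}\mu,\qquad C\ge2D_2.$$

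Hence $C\ge8/(mL)$ and $\rho_0<10^{-6}\alpha L\mu/M^2\le10^{-6}(\mu/M)^{3/2}$, so every $K$ admitted there satisfies Eqn. (9). The unspecified ratio of polynomials in its communication bound can be taken to be $2M/\mu$.

**Remark 2.** Four points in the text of [16] need care.

- Its theorem prints an extra factor $\sqrt{\kappa_g}$ in $K$, which its algorithm and proof do not use. Remark 1 covers both readings.
- Its definition of $\nabla F$ carries a factor $1/m$. We omit this factor, as do its proofs and [15].
- It defines local smoothness by an upper quadratic bound, but its Lemma 10 uses the Lipschitz condition (3). Appendix C shows that the theorem is false under the upper bound alone.
- Its Proposition 1 states the factor $(1-\sqrt{1-\lambda_2})^K$ with no leading constant. For $K=1$ and $\lambda_2=0.99$ this equals $0.9$, whereas the true factor is at least $1-(1+\eta_w)(1-\lambda_2)\ge0.98$. This is why we prove our own Proposition 1.

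**Remark 3.** The proof uses the first `FastMix` call only through preservation of the average and the first inequality in Eqn. (6). The identity map has both properties, so Theorem 1 remains true when that call is deleted. The resulting method is `ProxMudag` [15]. Replacing $(L,M)$ by $(2L,2M)$ recovers the step size and rate of [15] whenever $\rho\le\mu/(260M)$. The condition in [15] is $\rho\le(5.5\cdot10^8)^{-1}(L/M)^6\kappa_g^{-3/2}$.

## 4 Conclusion

The guarantees of `DAPG` follow from one averaged proximal inequality and one estimate of the distance to the solution. Together they make an explicit Lyapunov function contract by the factor $1-\frac12\sqrt{\mu/L}$ at each step. The argument uses no convexity of the local losses, and the network enters only through Proposition 1.

## References

[1] Cao, T., Chen, X., & Scutari, G. (2025). DCatalyst: A unified accelerated framework for decentralized optimization. *arXiv:2501.18114*.

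[2] Chambolle, A. & Pock, T. (2016). An introduction to continuous optimization for imaging. *Acta Numerica*, 25, 161–319.

[3] Chen, A. I. & Ozdaglar, A. (2012). A fast distributed proximal-gradient method. In *50th Annual Allerton Conference on Communication, Control, and Computing* (pp. 601–608).

[4] Golub, G. H. & Varga, R. S. (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3, 147–168.

[5] Kovalev, D., Salim, A., & Richtárik, P. (2020). Optimal and practical algorithms for smooth and strongly convex decentralized optimization. In *Advances in Neural Information Processing Systems 33*.

[6] Li, H. & Lin, Z. (2021). Accelerated gradient tracking over time-varying graphs for decentralized optimization. *arXiv:2104.02596*.

[7] Liu, J. & Morse, A. S. (2011). Accelerated linear iterations for distributed averaging. *Annual Reviews in Control*, 35(2), 160–165.

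[8] Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer.

[9] Qu, G. & Li, N. (2017). Harnessing smoothness to accelerate distributed optimization. *IEEE Transactions on Control of Network Systems*, 5(3), 1245–1260.

[10] Rogozin, A., Novitskii, A., & Gasnikov, A. (2023). Decentralized proximal optimization method with consensus procedure. *arXiv:2304.03557*.

[11] Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., & Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *International Conference on Machine Learning* (pp. 3027–3036).

[12] Schmidt, M., Le Roux, N., & Bach, F. (2011). Convergence rates of inexact proximal-gradient methods for convex optimization. *arXiv:1109.2415*.

[13] Song, Z., Shi, L., Pu, S., & Yan, M. (2021). Optimal gradient tracking for decentralized optimization. *arXiv:2110.05282*.

[14] Tseng, P. (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.

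[15] Ye, H., Luo, L., Zhou, Z., & Zhang, T. (2023). Multi-consensus decentralized accelerated gradient descent. *Journal of Machine Learning Research*, 24. arXiv:2005.00797.

[16] Ye, H., Zhou, Z., Luo, L., & Zhang, T. (2020). Decentralized accelerated proximal gradient descent. In *Advances in Neural Information Processing Systems 33*.

## A Proof of Proposition 1

Let $\theta=\sqrt{\eta_w}=\lambda_2/(1+\sqrt{1-\lambda_2^2})$. Then $(1+\theta^2)\lambda_2=2\theta$ and
$$\theta\le\frac{\lambda_2}{1+\sqrt{1-\lambda_2}}=1-\sqrt{1-\lambda_2}.$$
Algorithm 2 returns $\mathbf b=p_K(W)\mathbf a$, where
$$p_{-1}=p_0=1,\qquad p_{k+1}(\lambda)=(1+\theta^2)\lambda\,p_k(\lambda)-\theta^2p_{k-1}(\lambda).$$
Since $p_K(1)=1$ and $W$ is symmetric, $\bar b=\bar a$. It remains to show that $|p_K|\le\rho$ on $[0,\lambda_2]$.

If $\lambda_2=0$, then $p_K(0)=0$. Otherwise write $\lambda=\lambda_2\cos\varphi$ with $0\le\varphi\le\frac\pi2$. The recursion becomes $p_{k+1}=2\theta\cos\varphi\,p_k-\theta^2p_{k-1}$, and so

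$$p_k(\lambda)=\theta^k\left(\frac{\cos((k+\frac12)\varphi)}{\cos(\varphi/2)}+(1-\theta)\frac{\sin k\varphi}{\sin\varphi}\right), \tag{11}$$

where the last quotient is read as $k$ at $\varphi=0$. Indeed, the right side obeys the recursion and equals $1$ at $k=-1$ and $k=0$.

Put $\tau=K(1-\theta)\ge K\sqrt{1-\lambda_2}$. Using $\theta^K\le e^{-\tau}$ and $|\sin K\varphi|\le K\sin\varphi$, we obtain
$$|p_K(\lambda)|\le(\sqrt2+\tau)e^{-\tau}\le3\Big(1+\frac\tau3\Big)e^{-\tau}\le3e^{-2\tau/3}\le\rho.\qquad\square$$

## B Proof of Core Lemmas

In both proofs, let $\mathbf w=\mathbf y_t-\mathbf s_t/L$ and $\mathbf u=\mathbf{prox}(\mathbf w)$. Then $\mathbf x_{t+1}=\mathrm{FastMix}(\mathbf u,K)$ and $\bar x_{t+1}=\bar u$.

### B.1 Proof of Lemma 1

Take the test point $z=(1-\alpha)\bar x_t$. The definition of $\bar v_{t+1}$ and Eqn. (7) give

$$\bar x_{t+1}-z=\alpha\bar v_{t+1},\qquad\bar y_t-z=\alpha\,\frac{\bar v_t+\alpha\bar x_t}{1+\alpha}. \tag{12}$$

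Eqn. (4), applied to the proximal problem of agent $i$, reads

$$r(\mathbf u^{(i)})+\frac L2\|\mathbf u^{(i)}-\mathbf w^{(i)}\|^2+\frac L2\|\mathbf u^{(i)}-z\|^2\le r(z)+\frac L2\|z-\mathbf w^{(i)}\|^2.$$

Average over $i$. Apply Jensen's inequality to the first two terms, Eqn. (6) to the third, and Eqn. (5) on the right:

$$r(\bar x_{t+1})+\frac L2\|\bar x_{t+1}-\bar w\|^2+\frac L2\|\mathbf x_{t+1}-z\|^2\le r(z)+\frac L2\|z-\bar w\|^2+\frac L2\|\tilde{\mathbf w}\|^2.$$

The two bounds in Eqn. (2), both taken at $\bar y_t$, give

$$f(\bar x_{t+1})\le f(z)+\langle\nabla f(\bar y_t),\bar x_{t+1}-z\rangle+\frac L2\|\bar x_{t+1}-\bar y_t\|^2-\frac\mu2\|z-\bar y_t\|^2.$$

Add the last two displays and expand the two squares that contain $\bar w=\bar y_t-\bar s_t/L$:

$$h(\bar x_{t+1})+\frac L2\|\mathbf x_{t+1}-z\|^2\le\underbrace{h(z)+\frac{L-\mu}2\|\bar y_t-z\|^2}_{\text{(I)}}+\underbrace{\langle\nabla f(\bar y_t)-\bar s_t,\bar x_{t+1}-z\rangle+\frac L2\|\tilde{\mathbf w}\|^2}_{\text{(II)}}.$$

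The left side equals $V_{t+1}$, by Eqns. (5) and (12) and $L\alpha^2=\mu$.

For (I), use the strong convexity of $h$, then Eqn. (12) and the convexity of $\|\cdot\|^2$:

$$\begin{aligned}h(z)&\le(1-\alpha)\Big(h(\bar x_t)-\frac{\mu\alpha}2\|\bar x_t\|^2\Big),\\ \frac{L-\mu}2\|\bar y_t-z\|^2&=(1-\alpha^2)\frac\mu2\Big\|\frac{\bar v_t+\alpha\bar x_t}{1+\alpha}\Big\|^2\le(1-\alpha)\Big(\frac\mu2\|\bar v_t\|^2+\frac{\mu\alpha}2\|\bar x_t\|^2\Big).\end{aligned}$$

Adding these gives $\text{(I)}\le(1-\alpha)V_t$.

For (II), Eqns. (7) and (12) bound the inner product by $\alpha M\|\tilde{\mathbf y}_t\|\|\bar v_{t+1}\|$. Young's inequality then gives

$$\text{(II)}\le\frac{\alpha\mu}8\|\bar v_{t+1}\|^2+\frac{2\alpha M^2}\mu\|\tilde{\mathbf y}_t\|^2+L\|\tilde{\mathbf y}_t\|^2+\frac1L\|\tilde{\mathbf s}_t\|^2\le\frac\alpha4V_{t+1}+E_t,$$

where we used $\alpha/\mu=1/(\alpha L)$ and $L\le M^2/(\alpha L)$. Since $\bar x_{t+1}=\bar u$ lies in the domain of $r$, the value $V_{t+1}$ is finite. Subtracting $\frac\alpha4V_{t+1}$ proves the lemma. $\square$

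### B.2 Proof of Lemma 2

Let $R=\sqrt{2\Phi_t/\mu}$ and $g=\nabla f(0)$. We first show that

$$\|\mathbf x_t\|\le R,\qquad\|\mathbf y_t\|\le R,\qquad\|\mathbf s_t-g\|\le2LR. \tag{13}$$

The first bound follows from Eqn. (8). Since $\bar y_t$ is a convex combination of $\bar x_t$ and $\bar v_t$, Eqn. (8) also gives $\|\bar y_t\|^2\le2V_t/\mu$. Adding $\|\tilde{\mathbf y}_t\|^2\le E_t/\mu$ proves the second bound. For the third, both $\|\tilde{\mathbf s}_t\|$ and $M\|\tilde{\mathbf y}_t\|$ are at most $\sqrt{LE_t}\le LR/4$, so Eqn. (7) yields

$$\|\mathbf s_t-g\|\le\|\tilde{\mathbf s}_t\|+M\|\tilde{\mathbf y}_t\|+\|\nabla f(\bar y_t)-g\|\le\frac{LR}2+L\|\bar y_t\|\le2LR.$$

Now follow the three lines of Algorithm 1, using Eqns. (6) and (13).

1. Since $\mathbf{prox}(-g/L)=0$, we have $\|\mathbf x_{t+1}\|\le\|\mathbf u\|\le\|\mathbf y_t-(\mathbf s_t-g)/L\|\le3R$.

2. The input of the second call has norm at most $2\|\mathbf x_{t+1}\|+\|\mathbf x_t\|\le7R$. Hence $\|\mathbf y_{t+1}\|\le7R$ and $\|\tilde{\mathbf y}_{t+1}\|\le7\rho R$.

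3. The input of the third call lies within $2LR+M\|\mathbf y_{t+1}-\mathbf y_t\|\le10MR$ of $g$. Hence $\|\tilde{\mathbf s}_{t+1}\|\le10\rho MR$.

Therefore

$$E_{t+1}\le(3\cdot49+100)\frac{\rho^2M^2R^2}{\alpha L}=494\,\alpha\Big(\frac{\rho M}\mu\Big)^2\Phi_t.\qquad\square$$

## C On the Meaning of Local Smoothness

This appendix supports Remark 2 and is not used in the proof of Theorem 1.

Take $d=1$, $r=0$ and $f_i(x)=\frac12a_ix^2+b_ix$, with
$$(a_1,b_1)=\big(2-m,\ \sqrt{m-1}\big),\qquad(a_i,b_i)=\big(2,\ -1/\sqrt{m-1}\big)\quad(i\ge2).$$
Then $f(x)=x^2/2$, so Eqn. (2) holds with $L=1$ and $\mu=\frac14$. Every $f_i$ satisfies the upper quadratic bound with $M=2$.

Let $W=\frac12(I+\frac1m\mathbf 1\mathbf 1^\top)$ and $\bar x_0=0$. `FastMix` multiplies vectors of mean zero by $p=p_K(\frac12)$, which is positive by Eqn. (11). Writing $\mathbf b=(b_i)$, we find

$$\mathbf x_1=-p\,\mathbf b,\qquad\mathbf y_1=-\tfrac43p^2\,\mathbf b,\qquad\bar x_2=-\bar s_1=-\tfrac43p^2\sqrt{m-1}.$$

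Thus $h(\bar x_2)-h(x^*)=\frac89p^4(m-1)$, which is unbounded in $m$ for fixed $K$. The choice of $K$ in [16] does not depend on $m$. Neither does its bound $(1-\frac\alpha2)^2Cm$ for this example, because $C$ is proportional to $1/m$. The upper quadratic bound alone therefore cannot replace Eqn. (3).
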